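# Regression approximation in total variation for Markov time series without mixing or recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression-type bootstraps treat the transitions of a time series from a small window as if their responses were independent. We justify this in total variation for time-homogeneous Markov chains of finite order whose transition laws obey two-sided bounds near the window. No stationarity, mixing or recurrence is assumed. Discard overlapping transitions and ignore time order. The remaining data from $T$ steps are then within $c(\theta\log (eT))^{1/2}$ of an i.i.d. regression sample of independent size, where $\theta$ is the relative size of the window. For first-order autoregressions with Student errors, window width $h$, volatility bounded below and coefficients that are Lipschitz near the window, the condition $h\log T\to0$ is necessary and sufficient for the approximation to hold uniformly. We deduce a finite-sample level bound for the regression bootstrap of any local statistic. Under local smoothness, moment, bandwidth and pilot conditions, we also prove validity of three bootstraps for first-order kernel smoothers without ergodicity.

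*Keywords:* bootstrap; kernel estimates; nonparametric autoregression; null recurrence; relative entropy; whitening by windowing

## 1. Introduction

A standard setting for kernel methods in time series is the nonlinear autoregression

$$X_t=m(X_{t-p},\dots,X_{t-1})+\sigma(X_{t-p},\dots,X_{t-1})\varepsilon_t,\qquad t\ge1, \tag{1}$$

with i.i.d. innovations $\varepsilon_t$ and unknown functions $m$ and $\sigma$. Inference at a point $x_0$ uses the transitions that start in a small window $W$ around $x_0$. For $p=1$ the basic example is the Nadaraya–Watson estimate

$$\hat m(x_0)=\frac{\sum_{t=1}^Tk_tX_{t+1}}{\sum_{t=1}^Tk_t},\qquad k_t=K\Big(\frac{X_t-x_0}h\Big). \tag{2}$$

Franke, Kreiss and Mammen (2002) studied three resampling schemes for such estimates. The *autoregression bootstrap* runs a fitted version of (1). The *regression bootstrap* and the *wild bootstrap* hold the observed design fixed and draw independent responses. These two ignore the feedback by which each response influences when, and whether, the window is visited again.

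For the first scheme those authors assumed a stationary contracting model. For the other two they assumed that the estimate is asymptotically normal and that the number of visits obeys a law of large numbers. This leaves the question on which the fixed-design schemes rest: for which processes, and for which statistics, may the feedback be ignored?

We show that, for local statistics, the answer does not depend on the long-run behaviour of the chain. Call the unordered collection of non-overlapping transitions from $W$ the *local sample*. Suppose that the laws of entry into and exit from a larger set $C\supset W$ vary by at most a constant factor over $C$, and that $W$ occupies a fraction $\theta$ of $C$. Then the local sample is within

$$c\,\{\theta\log(eT)\}^{1/2} \tag{3}$$

of an i.i.d. regression sample in total variation. The chain may be positive recurrent, null recurrent or transient, and it may change with $T$. Every test, confidence set or bandwidth rule computed from the local sample therefore has the error probabilities it would have in i.i.d. regression, up to (3). The logarithm cannot be dropped: for first-order models the approximation can fail whenever $h\log T$ does not tend to zero.

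That smoothing weakens dependence is known as whitening by windowing (Hart 1996); see Robinson (1983) for early limit theorems. For weakly dependent stationary series, Neumann (1998) and Neumann and Kreiss (1998) obtained strong approximations of kernel estimates by their independent counterparts. Grama and Neumann (2006) proved asymptotic equivalence of ergodic autoregression and regression in Le Cam's sense. Franke, Kreiss, Mammen and Neumann (2002) gave conditions under which the autoregression bootstrap is geometrically ergodic.

Outside the stationary case, asymptotic normality is known under particular forms of recurrence. Karlsen and Tjøstheim (2001) assume regularly varying tails for the return times. Wang and Phillips (2009) use convergence to a local time, and Duffy (2017) obtains uniformity in the autoregressive root of a linear regressor. The last two papers allow non-Markov regressors, which we do not. Delattre and Gaïffas (2011) give error bounds without ergodicity, but no distributional approximation.

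The closest results in total variation require fast mixing. De Bernardini, Gallesco and Popov (2018) compare the occupation field of a chain with that of an i.i.d. sequence when the transition density is Hölder continuous and uniformly close to one. Van Vuren and Sanders (2026) treat visits of a finite stationary chain to a rare set. Their bound involves a $\psi$-mixing coefficient and, in our notation, a term of order $T\theta^2$. To our knowledge, no bound like (3) was available without a mixing assumption.

The proof uses a variant of the splitting of Nummelin (1978) and Athreya and Ney (1978). We hide all visits to $W$ among roughly $1/\theta$ times as many regenerations. The number of regenerations up to time $T$ has entropy $O(\log T)$, and the local sample reads only a fraction $O(\theta)$ of the cycles. Shearer's inequality (Chung *et al.* 1986) then gives (3). Bounding the effect of conditioning or selection by its entropy is a familiar device; compare Raz (1998) and Russo and Zou (2016).

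Section 2 states the approximation and its consequences for the bootstrap. Section 3 gives the lower bound. All proofs are in Section 4.

## 2. Main results: regression approximation and the bootstrap

### 2.1. Markov chains of finite order

Let $(X_t)$ be a time-homogeneous Markov chain of order $p$ on a standard Borel space $S$, with transition kernel $P$ from $S^p$ to $S$. The initial state $(X_{1-p},\dots,X_0)$ has an arbitrary law. Put $B_t=(X_t,\dots,X_{t+p-1})$, and let $Q(x,\cdot)$ be the law of $B_{t+p}$ given $B_t=x$.

The window is a product $W=W_1\times\dots\times W_p$ in which any two factors are equal or disjoint. A *visit* is a time $t\ge1$ with $B_t\in W$. Let $t_1$ be the first visit, and let $t_{j+1}$ be the first visit later than $t_j+p$. We call these visits *retained* and put

$$Z_j=(U_j,Y_j)=(B_{t_j},X_{t_j+p}),\qquad M=\#\{j:t_j\le T\}.$$

The local sample $\mathcal Z$ is the multiset $\{Z_1,\dots,Z_M\}$. For $p=1$ we discard only visits that immediately follow a retained visit. Some such convention is needed: overlapping transitions share an observation, whereas a regression sample with densities has no ties.

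We compare $\mathcal Z$ with two samples.

- $\mathcal Z^{\rm reg}$ keeps the design $U_1,\dots,U_M$ and draws the responses independently from $P(U_j,\cdot)$.
- $\mathcal Z^{\rm iid}$ consists of i.i.d. pairs with law $\pi(du)P(u,dy)$, for a design law $\pi$. Their number is independent of the pairs and is distributed as $M$.

Write

$$\Delta=d_{\rm TV}(\mathcal Z,\mathcal Z^{\rm reg})+d_{\rm TV}(\mathcal Z,\mathcal Z^{\rm iid}).$$

We assume that there are a set $C$ with $W\subset C\subset S^p$, a probability measure $\lambda$ on $C$ and a constant $A\ge1$ with the following properties.

(H1) For every $x\in S^p$, the restriction of $Q(x,\cdot)$ to $C$ is $Q(x,C)q(x,b)\lambda(db)$, where $A^{-1}\le q\le A$. Also, $Q(x^\circ,C)>0$ for some $x^\circ$.

(H2) For some $z\in C$ and all $b\in C$, $\ A^{-1}Q(z,\cdot)\le Q(b,\cdot)\le AQ(z,\cdot)$.

(H3) $\theta:=\lambda(W)>0$ and $\lambda(D)\ge1/2$, where $D$ is the set of $b\in C$ with no coordinate in $W_1\cup\dots\cup W_p$.

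There is no lower bound on $Q(x,C)$, and no condition on the time needed to return to $C$.

**Theorem 1.** *Assume* (H1)–(H3). *For every $T\ge1$ there is a mixture $\pi$ of the laws $Q(x,\cdot\mid W)$, $x\in S^p$, such that*

$$\Delta\le c\,\{\theta\log(e+\mathrm EM/\theta)\}^{1/2}\le c'\{\theta\log(eT)\}^{1/2}.$$

*The constants depend only on $p$ and $A$.*

### 2.2. Nonlinear autoregression

In model (1), let $W$ be the cube with centre $x_0$ and half-width $h$. For $p>1$, take $2h$ smaller than every non-zero distance between coordinates of $x_0$.

(AR1) $\sigma\ge\sigma_0>0$, and $m$ and $\sigma$ are Lipschitz with constant $L$. If $p=1$, the Lipschitz condition is required only on $[x_0-1,x_0+1]$, and elsewhere the functions need only be measurable.

(AR2) The law of $\varepsilon_1$ is within total variation distance $\delta$ of a law with a positive, locally absolutely continuous density $f$ satisfying
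$$(1+|e|)\,|f'(e)|\le\Lambda f(e)$$
almost everywhere, where $\Lambda\ge1$.

The constant $L$ is arbitrary, so unit roots and explosive dynamics are included. Student densities satisfy (AR2) with $\delta=0$ and fixed $\Lambda$. Normal, logistic and Laplace densities satisfy it with $\delta=T^{-2}$ and $\Lambda=O(\log T)$. To see this, continue the density by a multiple of $|e|^{-2}$ beyond a cut-off and renormalize. The cut-off has order $(\log T)^{1/2}$ in the normal case and $\log T$ in the other two.

**Theorem 2.** *Assume* (AR1) *and* (AR2). *There is a design law $\pi$, whose log-density on $W$ is Lipschitz with constant $c\Lambda$, such that*

$$\Delta\le c\,\{(\Lambda h)^p\log(eT)\}^{1/2}+cT\delta .$$

*Here $c$ depends only on $p$, $L$ and $\sigma_0$.*

For all the error laws just mentioned, this covers every bandwidth that decreases like a power of $T$.

### 2.3. Regression bootstrap for arbitrary local statistics

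Let $\tilde P$ be any estimate of $P$; it may use the whole series. The regression bootstrap sample $\mathcal Z^*$ keeps the design and draws responses independently from $\tilde P(U_j,\cdot)$. Let $\mathrm P^*$ denote probability given the data. For a real statistic $\Theta$, put

$$p^*=\mathrm P^*\{\Theta(\mathcal Z^*)\ge\Theta(\mathcal Z)\},\qquad H^2=\sum_{j=1}^M\int\Big(\sqrt{\tilde P(U_j,dy)}-\sqrt{P(U_j,dy)}\Big)^2 .$$

**Theorem 3.** *Under the conditions of Theorem 1 or 2, for every measurable $\Theta$ and all $\alpha,u\in[0,1]$,*

$$\mathrm P(p^*\le\alpha)\le\alpha+u+\mathrm P(H>u)+\Delta .$$

The statistic need not be smooth or have a limit law. The term $u+\mathrm P(H>u)$ is the cost of estimating $P$, and $\Delta$ bounds the cost of ignoring the dependence.

### 2.4. Regression and wild bootstrap for kernel smoothing

Let $p=1$ and consider the ordinary estimate (2), from which no visit is discarded. The model and the initial law may depend on $T$. Given pilot estimates $\tilde m$ and $\tilde\sigma$, replace $X_{t+1}$ in (2) by

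$$\tilde m(X_t)+a_t\varepsilon^*_t .$$

Here $a_t=\tilde\sigma(X_t)$ for the regression bootstrap and $a_t=X_{t+1}-\tilde m(X_t)$ for the wild bootstrap. Call the resulting estimate $\hat m^*(x_0)$, and let $F^*$ be the conditional distribution function of $\hat m^*(x_0)-\tilde m(x_0)$.

(KS1) (AR1) and (AR2) hold with fixed $L$ and $\sigma_0$, with $\Lambda h\log T\to0$ and with $T\delta\to0$. Further, $\sigma(x_0)\le L$, $\mathrm E\varepsilon_1=0$, $\mathrm E\varepsilon_1^2=1$ and $\mathrm E|\varepsilon_1|^3\le L$. The function $m$ is twice differentiable on $W$. The kernel is a fixed bounded symmetric probability density on $[-1,1]$.

(KS2) $M\to\infty$ in probability, and $Mh^4=O_P(1)$.

(KS3) Uniformly on $W$, the differences $\tilde m-m$, $\Lambda(\tilde m'-m')$, $\tilde m''-m''$ and $\tilde\sigma-\sigma$ are $o_P(1)$.

(KS4) The $\varepsilon_t^*$ are conditionally i.i.d. with mean 0, variance 1 and $\mathrm E^*|\varepsilon^*_1|^3=O_P(1)$.

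Condition (KS2) allows the bias to have the same order as the standard deviation. It does not require $M$ to have a limit law under any normalization.

**Theorem 4.** *Assume* (KS1)–(KS4). *For both bootstraps, $F^*(\hat m(x_0)-m(x_0))$ converges in law to the uniform distribution on $(0,1)$.*

*Pilots satisfying* (KS3) *can be obtained as follows. Take a window of half-width $g\ge h$, with $M_g$ retained visits. Suppose that $\Lambda g\log T\to0$, that $M_gg^4\to\infty$ in probability, and that $m''$ exists on this window with oscillation tending to zero. Then one may take the least squares quadratic through the retained pairs as $\tilde m$, and its mean squared residual as $\tilde\sigma^2$.*

Confidence intervals obtained by inverting $F^*$ thus have asymptotically exact coverage along every sequence of models satisfying these conditions.

### 2.5. Autoregression bootstrap

Now generate $X_t^*=\tilde m(X^*_{t-1})+\tilde\sigma(X^*_{t-1})\varepsilon^*_t$. If the fitted model satisfies (AR1) and (AR2), Theorem 2 applies to it conditionally on the data. For local statistics, the recursion is then a regression bootstrap on a redrawn design, up to the error in that theorem. Condition (AR2) requires a smooth law for the bootstrap innovations, but the fitted process need not be ergodic.

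Consider the studentized statistic

$$S_T=\frac{(\hat m(x_0)-m(x_0))\sum_tk_t}{\{\sum_tk_t^2(X_{t+1}-\hat m(x_0))^2\}^{1/2}}.$$

Let $S_T^*$ be its counterpart for the bootstrap series, centred at $\tilde m(x_0)$.

(KS5) (KS1) holds, $|m''|\le L$ on $W$, and $M\to\infty$ and $\Lambda^2Mh^4\to0$ in probability.

**Theorem 5.** *Under* (KS5), *$S_T$ is asymptotically standard normal. Suppose that the fitted model also satisfies* (KS5) *given the data, almost surely along a further subsequence of every subsequence. Then*

$$\sup_x|\mathrm P^*(S_T^*\le x)-\mathrm P(S_T\le x)|\to0\quad\text{in probability.}$$

## 3. Necessity of the bandwidth condition

Rare responses can cause delays on about $\log T$ different time scales. The single number $M$ then records, digit by digit, how many delays of each kind occurred. A regression sample does not respect this record.

**Theorem 6.** *Let $p=1$, $\sigma\equiv1$ and $x_0=X_0=0$, and let $\varepsilon_1$ have a fixed positive continuous density. Suppose that $h\to0$ and $\liminf h\log T>0$. Then there are bounded step functions $m_T$, vanishing on $[-1,1]$, for which*

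$$\liminf_{T\to\infty}d_{\rm TV}(\mathcal Z,\mathcal Z^{\rm reg})>0 .$$

*If $h\log T\to\infty$, they can be chosen so that the distance tends to one.*

Consider first-order models with a fixed error density satisfying (AR2) with $\delta=0$, and let $h\to0$. By Theorems 2 and 6, $\Delta\to0$ uniformly over the class (AR1) **if and only if** $h\log T\to0$.

For normal errors our sufficient condition is $h\log^2T\to0$, so a gap of one logarithm remains. We do not determine the exact order of $\Delta$ below the threshold.

## 4. Proofs

### 4.1. Proof of Theorem 1

In this subsection, constants $c$ depend only on $p$ and $A$, and KL denotes relative entropy. The second inequality of the theorem follows from $\mathrm EM\le A\theta T$. Put

$$a=\frac1{16pA^2},\qquad \eta=\frac{2A^2\theta}a .$$

We may assume $\eta\le1/4$, since otherwise the assertion is trivial.

We first reduce to a recurrent chain. Add symbols $\partial_1,\dots,\partial_p$ to $S$ and fix $\omega\in(0,1)$. After $\partial_i$ with $i<p$, the next symbol is $\partial_{i+1}$. In every other case the next symbol is $\partial_1$ with probability $\omega$. With the remaining probability it is drawn from $P$, each $\partial_i$ in the argument being read as $x_i^\circ$.

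The new entry measures on $C$ are multiples of old ones, so (H1) persists. For $b\in C$, the new $Q(b,\cdot)$ arises from the old one by overwriting an independently chosen final segment, so (H2) persists. The new chain regenerates after each word $\partial_1\cdots\partial_p$, with finite mean cycle length, and it visits $W$ with positive frequency.

As $\omega\to0$, the law of the first $T+p$ observations converges in total variation, and so does the transition kernel, uniformly. It therefore suffices to prove the theorem for the new chain, with constants independent of $\omega$. In particular, $(Z_j)$ is now an infinite sequence.

The proof consists of three approximations involving ordered lists $L_n$, which are defined after Lemma 4.1.

1. By Lemma 4.2, $(Z_1,\dots,Z_M)$ is within $c\{\theta\log(e+\mathrm EM/\theta)\}^{1/2}$ of $L_{N'}$, where $N'$ is an independent index and the chain starts at $z$.
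2. By Lemma 4.3, each $L_n$ is within $c\sqrt\eta$ of an initial segment of $(Z_j)$ whose length is independent of $(Z_j)$.
3. By Lemmas 4.4 and 4.5, for each fixed $k$ the multiset $\{Z_1,\dots,Z_k\}$ is within $c\sqrt\eta$ of an i.i.d. sample from $\pi\otimes P$.

Thus $\mathcal Z$ is close to an i.i.d. sample of some independent size. Replacing the law of that size by the law of $M$ at most doubles the error. Finally, redrawing the responses turns $\mathcal Z$ into $\mathcal Z^{\rm reg}$ and preserves the law of $\mathcal Z^{\rm iid}$. Hence

$$d_{\rm TV}(\mathcal Z,\mathcal Z^{\rm reg})\le2\,d_{\rm TV}(\mathcal Z,\mathcal Z^{\rm iid}),$$

and the theorem follows from the five lemmas.

In the first lemma each word carries an initial state as a label. The label of $\Gamma_0$ is the actual initial state, and every other word has label $z$.

**Lemma 4.1.** *The path $X_1X_2\cdots$ can be realized as a concatenation $\Gamma_0b_1\Gamma_1b_2\Gamma_2\cdots$ of finite, possibly empty words $\Gamma_i$ and blocks $b_i\in W\cup D$, with the following properties.*

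(i) *Every visit begins inside a block that belongs to $W$.*

(ii) *The words are independent. For $i\ge1$, $\Gamma_i$ has the law that $\Gamma_0$ has when the chain starts at $z$.*

(iii) *There are Bernoulli$(\eta)$ marks $\xi_i$, blocks $b_i^0$ with law $\gamma=\lambda(\cdot\mid D)$ and uniform variables $V_i$, all mutually independent and independent of the words, such that*

$$b_i=\begin{cases}b_i^0,&\xi_i=0,\\ \Psi(\Gamma_{i-1},y_i,V_i),&\xi_i=1.\end{cases} \tag{4}$$

*Here $y_i$ consists of the $p$ symbols following $b_i$. The measurable map $\Psi$ does not depend on the initial law, and $\mathrm P\{\Psi(v,y,V_1)\in W\}\le1/2$ for all $v,y$.*

*Proof.* Put $\nu=Q(z,\cdot)$ and $k(b,\cdot)=dQ(b,\cdot)/d\nu$, so that $A^{-1}\le k\le A$ on $C$. We define numbers $s_t\in[0,1]$ recursively, with $s_t$ depending on the path up to time $t+2p-1$.

Let $v$ be the path before time $t$, including the initial state, and let $x_v$ be its last $p$ symbols. Write $b=B_t$ and $y=B_{t+p}$, and put

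$$w(v,b,y)=\prod_{u=\max(1,t-2p+1)}^{t-1}(1-s_u),\qquad r(v,y)=\int_Wq(x_v,b)\,k(b,y)\,w(v,b,y)\,\lambda(db).$$

Then $r\le A^2\theta=a\eta/2$. If there is a visit before time $t$, set $s_t=0$. Otherwise set $s_t=1$ for $b\in W$, $s_t=0$ for $b\notin W\cup D$, and

$$s_t=\frac{a-r(v,y)}{\lambda(D)\,q(x_v,b)\,k(b,y)\,w(v,b,y)}\qquad\text{for }b\in D .$$

In the last case $s_t\le1/(4p)$, by induction. Indeed, every factor of $w$ is then at least $1-1/(4p)$, so $w\ge1/2$ and $s_t\le4A^2a=1/(4p)$.

Using independent randomization, stop at time $t$ with probability $s_t$. The first stop $\tau$ occurs no later than the first visit. Let $\Gamma_0$ be the word before $\tau$, and let $b_1=B_\tau$.

The factors $1-s_u$ with $u\le t-2p$ depend on $v$ alone. Also, no block in $W$ can overlap a block in $D$. Hence the joint law of $(\Gamma_0,b_1,y_1)$ has the form $\mu(dv)\,\nu(dy)\,G(v,y;db)$, where

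$$G(v,y;db)=\frac1a\Big[1_W(b)\,q(x_v,b)\,k(b,y)\,w(v,b,y)\,\lambda(db)+\{a-r(v,y)\}\,\gamma(db)\Big].$$

This is a probability measure for every $(v,y)$. Therefore $y_1$ has law $\nu$ and is independent of $\Gamma_0$.

The decision to stop uses nothing beyond $y_1$. Consequently the path after $b_1$ is independent of $\Gamma_0$ and is distributed as the chain started at $z$. Given this later path and $\Gamma_0$, the block $b_1$ has law $G(\Gamma_0,y_1;\cdot)$.

Repeat the construction on the later path, with initial state $z$, and continue in this way. This gives (ii). No visit begins inside a word or inside a block from $D$, which gives (i). Moreover, given all the words and all $b_j$ with $j>i$, the block $b_i$ has law $G(\Gamma_{i-1},y_i;\cdot)$.

Since $r/a\le\eta/2$, we can write $G=(1-\eta)\gamma+\eta G'$ with $G'(W)\le1/2$. Choose $\Psi$ to simulate $G'$. Infinitely many marks vanish, so (4) defines a sequence of blocks by backward recursion from each zero mark.

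Given the words, this sequence and the original one are backward Markov chains with the same kernels. All these kernels contain the component $(1-\eta)\gamma$, so the influence of a remote block decays geometrically. The two sequences therefore have the same law. □

Let $L_n$ be the ordered list of retained pairs in the path obtained from (4) when all marks $\xi_i$ with $i>n$ are replaced by zero.

Consider a maximal run $\xi_i=\dots=\xi_j=1$. Its *cluster* is the possibly empty list of retained pairs that begin in $b_i,\dots,b_j$. Successive runs are separated by a block from $D$, so visits in one run do not affect retention in the next. The cluster is therefore determined by the string $b_i\Gamma_i\cdots b_jy_j$, and hence by

$$\Gamma_{i-1},\dots,\Gamma_j,\qquad V_i,\dots,V_j,\qquad b^0_{j+1}. \tag{5}$$

Different runs use disjoint sets of variables in (5). The list $L_n$ is the concatenation of the clusters of the runs in $\xi_1,\dots,\xi_n$.

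**Lemma 4.2.** *Let $N$ be the number of blocks that begin by time $T$, and let $N'$ be an independent copy of $N$. Then*

$$d_{\rm TV}\big((Z_1,\dots,Z_M),L_{N'}\big)\le c\,\{\theta\log(e+\mathrm EM/\theta)\}^{1/2}.$$

*This remains true if the lists $L_n$ are computed from the chain started at $z$.*

*Proof.* The event $\{N=n\}$ depends only on $\Gamma_0,\dots,\Gamma_n$, so $N$ is independent of the marks. If $N=0$ or $\xi_N=0$, then $(Z_1,\dots,Z_M)=L_N$ by Lemma 4.1(i). The exceptional probability is at most $\eta$.

Fix $n$ with $\mathrm P(N=n)>0$. Let $\mu$ be the product law of $(\Gamma_0,\dots,\Gamma_n)$, and let $\mu_n$ be its conditional law given $N=n$. Superscripts denote marginals. The chain rule gives

$$\log\frac1{\mathrm P(N=n)}=\mathrm{KL}(\mu_n\|\mu)=\sum_{i=0}^nd_i,$$

where $d_i$ is the expected relative entropy, under $\mu_n$, of the law of $\Gamma_i$ given $\Gamma_0,\dots,\Gamma_{i-1}$ with respect to $\mu^{\{i\}}$. By the chain rule and convexity, $\mathrm{KL}(\mu_n^I\|\mu^I)\le\sum_{i\in I}d_i$ for every index set $I$.

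By (5), $L_n$ uses only the words indexed by

$$I=\bigcup_{i\le n:\ \xi_i=1}\{i-1,i\}.$$

Each index belongs to $I$ with probability at most $2\eta$. Conditioning on the marks and auxiliary variables, and then averaging, we obtain

$$\mathrm{KL}\big(\mathcal L(L_n\mid N=n)\,\big\|\,\mathcal L(L_n)\big)\le2\eta\log\frac1{\mathrm P(N=n)} .$$

The entropy of $N$ is at most $1+\log(1+\mathrm EN)$, by comparison with a geometric law. Pinsker's and Jensen's inequalities now give

$$d_{\rm TV}(L_N,L_{N'})^2\le\eta\,\{1+\log(1+\mathrm EN)\}.$$

By (H1) and the retention rule,

$$\mathrm EN\le\mathrm E\,\#\{t\le T:B_t\in C\}\le\frac A\theta\,\mathrm E\,\#\{t\le T:B_t\in W\}\le\frac{A(p+1)}\theta\,\mathrm EM. \tag{6}$$

This proves the bound. The word $\Gamma_0$ enters $L_n$ only if $\xi_1=1$, so changing the initial state costs at most another $\eta$. □

From now on the chain starts at $z$. Given the marks, the clusters are then independent, with laws that depend only on the run lengths. In the infinite sequence of marks the run lengths are i.i.d. with $\mathrm P(\ell=l)=(1-\eta)\eta^{l-1}$. Thus $(Z_j)$ is a concatenation of i.i.d. clusters.

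Let $\zeta$ be the size of a cluster and put $\alpha=\mathrm P(\zeta\ge1)$. At most one retained visit begins in each block, so $\zeta\le\ell$. By Lemma 4.1(iii), $\alpha\le\eta+1/2$.

The long-run number of retained visits per block is $\eta(1-\eta)\mathrm E\zeta$. Dividing (6) by $T$ and letting $T\to\infty$ shows that this number is at least $\theta/\{A(p+1)\}$. Hence $\mathrm E\zeta\ge1/c$. Since $\alpha\ge(\mathrm E\zeta)^2/\mathrm E\ell^2$, we conclude that

$$1/c\le\alpha\le3/4,\qquad \mathrm E\{(\zeta-1)^2\mid\zeta\ge1\}\le c\eta. \tag{7}$$

**Lemma 4.3.** *For every $n$ there is a random index $M'$, independent of $(Z_j)$, such that*

$$d_{\rm TV}\big(L_n,(Z_1,\dots,Z_{M'})\big)\le c\sqrt\eta .$$

*Proof.* The case $n=0$ is trivial. For $n\ge1$ we first make the number of runs independent of their lengths.

Let $\ell_1,\dots,\ell_R$ be the run lengths in $\xi_1,\dots,\xi_n$, with sum $\bar\ell$. Let $\ell'_1,\ell'_2,\dots$ be i.i.d. copies of $\ell$, independent of the marks, and put $\bar\ell'=\ell_1'+\dots+\ell_R'$.

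A prescribed list of $r$ run lengths with sum $x$ occurs with probability $\binom{n+1-x}r\eta^x(1-\eta)^{n-x}$. Its density with respect to $r$ i.i.d. copies of $\ell$ is therefore

$$g_r(x)=\binom{n+1-x}r\eta^r(1-\eta)^{n-x-r},$$

understood as zero for impossible lists. By convexity,

$$d_{\rm TV}\big((\ell_1,\dots,\ell_R),(\ell'_1,\dots,\ell'_R)\big)\le\mathrm E\Big(1-\frac{g_R(\bar\ell')}{g_R(\bar\ell)}\Big)_+. \tag{8}$$

Markov's inequality gives $\max(\bar\ell,\bar\ell')\le n/4$ outside an event of probability $c\eta$. For $r,x\le n/4$,

$$\Big|\log\frac{g_r(x+1)}{g_r(x)}\Big|=\Big|\log\frac{1-r/(n+1-x)}{1-\eta}\Big|\le\frac cn\,|\eta(n+1-x)-r|.$$

Since $R=\sum_{i\le n}(1-\xi_{i-1})\xi_i$ with $\xi_0=0$, each of $\bar\ell-n\eta$, $R-n\eta(1-\eta)$ and $\bar\ell'-n\eta$ has $L^2$ norm at most $c\sqrt{n\eta}$. The same bound follows for $\bar\ell-\bar\ell'$, and for the maximum of $|\eta(n+1-x)-R|$ over $x$ between $\bar\ell$ and $\bar\ell'$.

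Sum the logarithmic increments, and use $(1-u)_+\le|\log u|$ and the Cauchy–Schwarz inequality. This bounds (8) by $c\eta$. Up to this error, $L_n$ is the concatenation of $R$ i.i.d. clusters that are independent of $R$.

Condition on $R=r$. The number $J$ of non-empty clusters is binomial$(r,\alpha)$ and is independent of the sequence of non-empty clusters. Let $\phi$ be its mass function. Write the total size of the first $j$ non-empty clusters as $j+E_j$. Our list is then $(Z_1,\dots,Z_{J+E_J})$.

Let $E'$ be an independent copy of $E_J$, and put $M'=J+E'$ and $d=E_J-E'$. The index $M'$ is independent of $(Z_j)$, and (7) gives $\mathrm Ed^2\le cr\eta$.

Given the non-empty clusters and $E'$, the index $J+E_J$ takes the value $j+E_j$ with probability $\phi(j)$. The index $M'$ takes that value with probability $\phi(j+E_j-E')$. So the remaining error is at most

$$\mathrm E\Big(1-\frac{\phi(J+d)}{\phi(J)}\Big)_+. \tag{9}$$

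If $r\le\eta^{-1/2}$, this is at most $\mathrm P(d\ne0)\le c\sqrt\eta$. Otherwise Chebyshev's inequality gives $|J-r\alpha|+|d|\le r\alpha/8$ outside an event of probability $c/r\le c\sqrt\eta$. For $|j-r\alpha|\le r\alpha/8$, (7) yields

$$\Big|\log\frac{\phi(j+1)}{\phi(j)}\Big|=\Big|\log\frac{(r-j)\alpha}{(j+1)(1-\alpha)}\Big|\le\frac cr\,(|j-r\alpha|+1).$$

Hence (9) is at most $c\sqrt\eta+(c/r)\,\mathrm E\{|d|(|J-r\alpha|+|d|+1)\}\le c\sqrt\eta$. □

**Lemma 4.4.** *The sequence $(Z_j)$ is a Markov chain with stationary law $\rho=\pi\otimes P$, where $\pi$ is a mixture of the laws $Q(x,\cdot\mid W)$. Its transition density $\kappa$ with respect to $\rho$ satisfies $A^{-4}\le\kappa\le A^4$, and*

$$d_{\rm TV}(Z_1,\rho)+\iint|\kappa-1|\,d\rho\,d\rho\le c\eta .$$

*Proof.* The state of the chain at time $t_j+p$ is a function of $Z_j$. The strong Markov property therefore shows that $(Z_j)$ is Markov, and that $Y_{j+1}$ has conditional law $P(U_{j+1},\cdot)$.

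Decompose the law of $U_{j+1}$ according to the word $v$ between $Y_j$ and $U_{j+1}$. The factors of $W$ are equal or disjoint, so whether $vb$ contains an earlier visit does not depend on $b\in W$. Hence the conditional law of $U_{j+1}$ is a mixture of the laws $Q(x,\cdot\mid W)$.

By (H1), every such mixture has a density in $[A^{-2},A^2]$ with respect to $\lambda(\cdot\mid W)$. Doeblin's condition thus holds, the stationary law has the stated form, and $A^{-4}\le\kappa\le A^4$.

Let $\rho_1$ be the law of $Z_1$, the first element of a non-empty cluster. For measurable $0\le\varphi\le1$, compute the long-run average of $\varphi(Z_j,Z_{j+1})$ in two ways. By the ergodic theorem it is $\iint\varphi\kappa\,d\rho\,d\rho$. By the law of large numbers over clusters it is

$$\frac1{\mathrm E\zeta_1}\,\mathrm E\sum_{j=1}^{\zeta_1}\varphi(Z_j,Z_{j+1}),$$

where $\zeta_1$ is the size of the first non-empty cluster. By (7), this differs by at most $c\eta$ from

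$$\mathrm E\varphi(Z_1,Z_{\zeta_1+1})=\iint\varphi\,d\rho_1d\rho_1 .$$

So the stationary law of a consecutive pair is within $c\eta$ of $\rho_1\otimes\rho_1$. Taking marginals gives $d_{\rm TV}(\rho,\rho_1)\le c\eta$, and the triangle inequality completes the proof. □

By Lemma 4.4 we may start $(Z_j)$ from $\rho$ at a cost of $c\eta$. The last lemma is a comparison of the kind studied by de Bernardini, Gallesco and Popov (2018). We include a proof because our transition density need not be continuous.

**Lemma 4.5.** *Let $(Z_j)$ be started from $\rho$. For every $k$, the multiset $\{Z_1,\dots,Z_k\}$ is within $c\sqrt\eta$ of an i.i.d. sample of size $k$ from $\rho$.*

*Proof.* Let $k\ge2$, and let $Z'_1,\dots,Z'_k$ be a uniform random permutation of the values. Then $Z_k'=Z_I$ for a uniform index $I$. Let $Z_{-I}$ be the list of the other $k-1$ values in their original order, with $I$ not recorded. The chain rule, exchangeability and convexity give

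$$\mathrm{KL}\big(\mathcal L(Z'_1,\dots,Z'_k)\,\|\,\rho^{\otimes k}\big)\le k\,\mathrm E\,\mathrm{KL}\big(\mathcal L(Z_I\mid Z_{-I})\,\|\,\rho\big). \tag{10}$$

As reference law, take a stationary path $(z_1,\dots,z_{k-1})$ together with an independent point $x\sim\rho$. With respect to it, $(Z_{-I},Z_I)$ has density

$$F=\frac1k\Big\{\kappa(x,z_1)+\sum_{i=1}^{k-2}\frac{\kappa(z_i,x)\kappa(x,z_{i+1})}{\kappa(z_i,z_{i+1})}+\kappa(z_{k-1},x)\Big\}.$$

The conditional relative entropy in (10) is at most the relative entropy of this joint law. The latter is at most $\mathrm{Var}\,F$, computed under the reference law.

Given $x$, each of the $k$ summands has mean one, because $\rho$ is stationary. The bounds on $\kappa$ show that each has variance at most $c\iint|\kappa-1|\,d\rho\,d\rho\le c\eta$.

Since $\kappa\ge A^{-4}$, the transition operator contracts centred functions in $L^2(\rho)$ by the factor $1-A^{-4}$. Given $x$, the correlations between summands therefore decay geometrically with their distance. It follows that $\mathrm{Var}\,F\le c\eta/k$. Thus (10) is at most $c\eta$, and Pinsker's inequality applies. □

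### 4.2. Proof of Theorems 2 and 3

For Theorem 2, first let $\delta=0$. The logarithm of the transition density is

$$\log f\Big(\frac{y-m(x)}{\sigma(x)}\Big)-\log\sigma(x).$$

It is Lipschitz in $y$ with constant $\Lambda/\sigma_0$. Wherever $m$ and $\sigma$ are Lipschitz, it is Lipschitz in each coordinate of $x$ with constant $(\Lambda+1)L/\sigma_0$.

Let $C$ be the cube with centre $x_0$ and half-width $1/\Lambda$, and let $\lambda$ be uniform on $C$. The log-density of $Q(x,\cdot)$ at $b$ is a sum of $p$ terms of the above form. It is therefore $c\Lambda$-Lipschitz in $b$ for every $x$, and $c\Lambda$-Lipschitz in $x\in C$ for every $b$. For $p=1$ this uses the Lipschitz property of $m$ and $\sigma$ only on $C$. Hence (H1) and (H2) hold with $A=A(p,L,\sigma_0)$.

We may assume $\Lambda h\le1/(2p^2)$, since otherwise the bound is trivial. Then $\theta=(\Lambda h)^p$ and $\lambda(D)\ge1-p^2\Lambda h\ge1/2$. Theorem 1 gives the bound on $\Delta$. Mixing preserves the Lipschitz constant of a log-density, which gives the assertion about $\pi$.

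For $\delta>0$, couple each innovation with one that has density $f$. This changes the law of each of the three samples by at most $cT\delta$.

For Theorem 3, let $p^\circ(\mathcal Z)$ be defined like $p^*$, but with the true kernel $P$. Given the design, the two product laws of the responses are within $H$ in total variation, because squared Hellinger distance is subadditive. Thus $|p^*-p^\circ(\mathcal Z)|\le H$.

Since $p^\circ(\mathcal Z^{\rm reg})$ is an exact conditional $p$-value,

$$\mathrm P\{p^\circ(\mathcal Z)\le\alpha+u\}\le\mathrm P\{p^\circ(\mathcal Z^{\rm reg})\le\alpha+u\}+\Delta\le\alpha+u+\Delta .$$

This proves Theorem 3. □

### 4.3. Proof of Theorems 4 and 5

Put $v^2=\sigma^2(x_0)\sum k_t^2$. We first show that (KS1), together with $M\to\infty$ in probability, implies $\mathrm P(v^2\ge M/c)\to1$ and

$$\sum k_t(X_t-x_0)=O_P(\Lambda Mh^2+h\sqrt M), \tag{11}$$

$$\sum k_t^2(\varepsilon_{t+1}^2-1)=o_P(M),\qquad\sum k_t^3|\varepsilon_{t+1}|^3=O_P(M), \tag{12}$$

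$$v^{-1}\sum k_t\sigma(X_t)\varepsilon_{t+1}\Rightarrow N(0,1). \tag{13}$$

The sums over retained visits are functions of $\mathcal Z$. By Theorem 2 we may evaluate them under $\mathcal Z^{\rm iid}$, conditionally on $M$. The design density is $\{1+O(\Lambda h)\}/(2h)$ on $W$. Since $K$ is symmetric, the summands in (11) have mean $O(\Lambda h^2)$ and variance $O(h^2)$. The other assertions, for these sums, follow from the law of large numbers, Markov's inequality and the Berry–Esseen theorem. All three apply uniformly because the third moments are bounded.

Let $M_0$ be the number of discarded visits up to time $T$. It is at most the number of responses in $\mathcal Z$ that lie in $W$. With innovation density $f$, a response lies in $W$ with probability at most $c\Lambda h$. Theorem 2, the condition $T\delta\to0$ and Markov's inequality therefore give $M_0=O_P(\Lambda hM)$. The discarded visits contribute $O(hM_0)$ to (11), as required.

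The innovations following discarded visits, listed in time order, are i.i.d. by optional sampling. The maximal inequality for sample means shows that these visits contribute $O_P(M_0)=o_P(M)$ to (12).

Their contribution to the sum in (13) is a martingale with bounded conditional variances, evaluated after $M_0\le T$ steps. Doob's inequality on each dyadic range of step numbers bounds it by

$$O_P\{(M_0\log T)^{1/2}\}=O_P\{(M\Lambda h\log T)^{1/2}\}=o_P(\sqrt M).$$

This establishes (11)–(13).

Now put $\beta(\psi)=\sum k_t\{\psi(X_t)-\psi(x_0)\}$. Then

$$\{\hat m(x_0)-m(x_0)\}\sum k_t=\beta(m)+\sum k_t\sigma(X_t)\varepsilon_{t+1},$$

$$\{\hat m^*(x_0)-\tilde m(x_0)\}\sum k_t=\beta(\tilde m)+\sum k_ta_t\varepsilon_t^* .$$

Taylor's formula, (11), (KS2) and (KS3) give $\beta(\tilde m)-\beta(m)=o_P(\sqrt M)$. For either choice of $a_t$, (12) and (KS3) give $v^{-2}\sum k_t^2a_t^2\to1$ in probability and $\sum|k_ta_t|^3=O_P(M)$. The conditional Berry–Esseen theorem now yields

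$$F^*(\hat m(x_0)-m(x_0))=\Phi\Big(v^{-1}\sum k_t\sigma(X_t)\varepsilon_{t+1}\Big)+o_P(1).$$

The first statement of Theorem 4 follows from (13).

For the pilots, apply Theorem 2 to the window of half-width $g$, and regress on $1,u,u^2$ with $u=(x-x_0)/g$. The normalized Gram matrix converges in probability to that of the uniform law on $[-1,1]$. On this window, $m$ differs from its Taylor quadratic by $o(g^2)$. The fitted coefficients therefore differ from the Taylor coefficients by

$$o_P(g^2)+O_P(M_g^{-1/2})=o_P(g^2).$$

Hence $\tilde m^{(j)}-m^{(j)}=o_P(g^{2-j})$ uniformly on the window, for $j=0,1,2$. The mean squared residual is $\sigma^2(x_0)+o_P(1)$. Since $\Lambda g\to0$, (KS3) follows.

Under (KS5), Taylor's formula and (11) give $\beta(m)=o_P(\sqrt M)$. Together with (13), this shows that $\hat m(x_0)$ is consistent. By (12), the denominator of $S_T$ is then $v\{1+o_P(1)\}$, so $S_T\Rightarrow N(0,1)$.

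This argument holds for every sequence of models satisfying (KS5). It thus applies conditionally to the fitted models along the subsequences in Theorem 5. Pólya's theorem completes the proof. □

### 4.4. Proof of Theorem 6

Put $\theta_0=\mathrm P(\varepsilon_1\in W)$, so that $\theta_0\asymp h$. Fix an integer $G\ge20$ and a number $y>0$ such that $R=\lfloor y/\theta_0\rfloor$ satisfies $G^R\le T^{0.1}$ for large $T$. For any $G$, this holds for all sufficiently small $y$. If $h\log T\to\infty$, it holds for all $G$ and $y$. Note that $R\to\infty$.

*The model.* For $0\le r<R$ put $d_r=\lceil T^{0.6}\rceil G^r$, and choose disjoint intervals $I_r\subset[2,3]$ with $\mathrm P(\varepsilon_1\in I_r)=1/T$. Choose $u\ge3$ with $\mathrm P(|\varepsilon_1|>u)\le T^{-2}$. Let $z_{r,j}$, $1\le j\le d_r$, be distinct positive multiples of $3u$. Define

$$m_T(x)=\begin{cases}z_{r,1},&x\in I_r,\\ z_{r,j+1},&|x-z_{r,j}|\le u,\ j<d_r,\\ 0,&\text{otherwise.}\end{cases}$$

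Outside an event of probability $O(1/T)$, the path up to time $T+1$ has a simple form. It is an i.i.d. sequence $e_1,e_2,\dots$ of innovations, with $d_r$ remote values inserted after each $e_i\in I_r$.

*Decoding the sample size.* Let $J_r=\#\{i\le T+1:e_i\in I_r\}$. With probability tending to one, $\sum d_rJ_r\le T^{0.8}$, and no $e_i$ with $T-T^{0.8}\le i\le T+1$ lies in any $I_r$. Exactly $T-\sum d_rJ_r$ of the $e_i$ are then observed by time $T$.

The retention indicators satisfy $\chi_i=(1-\chi_{i-1})1\{e_i\in W\}$. Doob's inequality for the martingale $\sum_i\{\chi_i-\theta_0(1-\chi_{i-1})\}$ gives

$$M=\frac{\theta_0}{1+\theta_0}\Big(T-\sum_rd_rJ_r\Big)+O_P(\sqrt T).$$

Let $\hat J$ be the non-negative integer nearest to $\{T-M(1+\theta_0)/\theta_0\}/d_0$. Since $1/\theta_0=O(\log T)$, we have $\hat J=\sum_rG^rJ_r$ with probability tending to one. In that case digit $r$ of $\hat J$ in base $G$ is $\lfloor F_r\rfloor\bmod G$, where

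$$F_r=\sum_{s\le r}G^{s-r}J_s .$$

Let $\mathcal E$ be the event that some response lies in an interval $I_r$ for which digit $r$ of $\hat J$ is zero. This event is determined by the local sample.

*The probability of $\mathcal E$ for the time series.* A response in $I_r$ forces $J_r\ge1$, and then a zero digit forces $F_r\ge G$. Given $e_i\in W$ and $e_{i+1}\in I_r$, the mean of $F_r$ is at most 3. A union bound over $i$ and $r$, with Markov's inequality, gives

$$\mathrm P(\mathcal Z\in\mathcal E)\le TR\cdot\frac{\theta_0}T\cdot\frac3G+o(1)\le\frac{3y}G+o(1).$$

*The probability of $\mathcal E$ for the regression sample.* The number of indices $r$ with $J_r=0$ is $\{e^{-1}+o_P(1)\}R$. The number with $F_r-J_r\ge1$ is at most

$$\sum_r(F_r-J_r)\le\frac1{G-1}\sum_rJ_r=\frac{1+o_P(1)}{G-1}\,R .$$

Since $e^{-1}-1/19>1/4$, at least $R/4$ of the first $R$ digits are zero with probability tending to one. Also $M\ge T\theta_0/2$ with probability tending to one.

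In $\mathcal Z^{\rm reg}$, given $M$, the responses are independent copies of $\varepsilon_1$. Hence

$$\mathrm P(\mathcal Z^{\rm reg}\in\mathcal E)\ge1-\exp\Big(-\frac R{4T}\cdot\frac{T\theta_0}2\Big)-o(1)=1-e^{-y/8}-o(1).$$

We have shown that

$$\liminf_{T\to\infty}d_{\rm TV}(\mathcal Z,\mathcal Z^{\rm reg})\ge1-e^{-y/8}-\frac{3y}G .$$

For $G=100$ and small $y$ the right-hand side is positive. If $h\log T\to\infty$, it can be made arbitrarily close to one by taking first $y$ and then $G$ large. A diagonal choice gives the second statement. □
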